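\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{^{\rm T}}

\title[On a sharp discount threshold]{On a sharp discount threshold for the unconstrained forward McKean--Pontryagin equations on a torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The forward McKean--Pontryagin equations of Opper and Reich compute a discounted optimal control law from co-states that are supposed to form a gradient field. Their particle implementations do not impose this constraint. We ask whether it can be omitted at the mean-field level. We treat smooth problems on a flat torus with constant non-degenerate noise matched to the control weight. The answer depends on one number $\gamma_*$, the Ma\~n\'e critical value of the uncontrolled drift, which measures its distance from detailed balance. If the discount rate exceeds $\gamma_*$, then for every running cost the optimal co-state is the only equilibrium and is locally exponentially stable. In three or more dimensions this is sharp: at every discount rate below $\gamma_*$, some cost makes the optimal co-state unstable, and some cost admits a rotational, suboptimal equilibrium. The key step is an exact result on kinematic dynamos. In these dimensions, $\gamma_*$ is the supremum of the growth rates that can be reached by adding a potential flow to the drift. We also prove global convergence for reversible drifts, in one and two dimensions, and, after a simple modification of the equations, for all drifts and dimensions.
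\end{abstract}

\maketitle

\section{Introduction}

Our subject is the controlled diffusion
\begin{equation}\label{eq:SDE}
\dd {\rm X}_t=b({\rm X}_t)\,\dd t+GU_t\,\dd t+\Sigma^{1/2}\dd B_t
\end{equation}
together with the discounted cost
\begin{equation}\label{eq:cost}
\mathbb{E}\left[\int_0^\infty e^{-\gamma t}\Bigl(c({\rm X}_t)+\frac12U_t\tr R^{-1}U_t\Bigr)\dd t\right],\qquad\gamma>0 .
\end{equation}
Its value function $\hat v$ determines the optimal control law $\hat u=-RG\tr\nabla\hat v$. Opper and Reich \cite{OR} propose to find $\nabla\hat v$ by integrating a deterministic mean-field system of states and co-states forward in time. For constant $G$, these forward McKean--Pontryagin equations read
\begin{subequations}\label{eq:MP}
\begin{align}
\dot X_t&=b(X_t)-GRG\tr P_t-\tfrac12\Sigma\nabla\log\rho_t(X_t),\\
\dot P_t&=-\gamma P_t+Db(X_t)\tr P_t+\nabla c(X_t)+\mathcal L_ty_t(X_t)+2Dy_t(X_t)\dot X_t,\\
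P_t&=y_t(X_t).
\end{align}
\end{subequations}
Here $\rho_t$ is the density of $X_t$, and $\mathcal L_t=\frac12\Sigma:D^2+\frac12\langle\Sigma\nabla\log\rho_t,\nabla\rangle$ acts on each component.

The derivation of \eqref{eq:MP} takes $y_t$ to be a gradient. In the fluid analogy of \cite{OR}, the co-states are irrotational. The implementations of \eqref{eq:MP} in \cite{OR,OR2}, however, recover $y_t$ by kernel or linear regression, and these produce general vector fields. Gradient fields are invariant under the exact dynamics, but a computation can rely on this only if they are also attracting. So is irrotationality stable? And if the co-state field settles, must the resulting control be optimal?

In this paper, we study both questions for \eqref{eq:MP} with $y_t$ an arbitrary vector field. We assume that the state space is a flat torus of dimension $d_x$, that the data are smooth, and that $GRG\tr$ is a positive multiple of the constant matrix $\Sigma>0$. The relevant quantity is
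\begin{equation}\label{eq:gstar general}
\gamma_*=\inf_V\,\max_x\,\frac12\bigl\|b(x)+\Sigma\nabla V(x)\bigr\|_\Sigma^2,\qquad\|z\|^2_\Sigma=z\tr\Sigma^{-1}z,
\end{equation}
with $V$ ranging over smooth functions on the torus. It vanishes exactly when the uncontrolled diffusion is reversible. It is the Ma\~n\'e critical value of the Hamiltonian $\frac12\|b+\Sigma p\|_\Sigma^2$; see \cite{CIPP}.

Our main result is Theorem \ref{thm:main}. If $\gamma>\gamma_*$, then $\nabla\hat v$ is the only equilibrium and is locally exponentially stable, whatever the cost $c$. If $d_x\ge3$ and $\gamma<\gamma_*$, then each of these two properties fails for a suitable cost. In particular, for $d_x\ge3$, irrotationality is stable for all costs and discount rates if and only if the drift satisfies detailed balance.

Equilibria are also bounded stationary feedback solutions of the stochastic Pontryagin equations, so $\gamma_*$ decides whether all such solutions are optimal. On a finite horizon, non-degenerate noise gives uniqueness for forward-backward equations with Lipschitz data \cite{Delarue}. The infinite horizon results known to us use monotonicity \cite{PS} or convexity \cite{MV}, and the analysis of the deterministic value-gradient equation in \cite{BHYZ} takes the discount rate large in terms of the data. Our condition does not involve the cost, and its constant cannot be lowered for any drift when $d_x\ge3$. For $b=0$, the field $y_t$ solves a damped vector Burgers equation with a potential force. Relaxation of gradient data for the undamped equation is treated in \cite{KS}.

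The mechanism comes from magnetohydrodynamics: the vorticity of $y_t$ obeys the induction equation of the closed loop flow, with its direction reversed. It is classical that planar flows and potential flows are not dynamos \cite{Zeldovich,AK}, and Childress \cite{Childress} bounded growth rates by the squared maximal speed. Dynamos can be constructed from periodic flows \cite{Roberts,CSV25}, and a smooth autonomous fast dynamo on the three-torus is now available \cite{CSV26}. In these constructions the whole flow is at one's disposal. A change of the cost, in contrast, only adds a gradient to the closed loop flow, so its vorticity and circulations are prescribed. Theorem \ref{thm:dynamo} shows that a weighted form of Childress's bound is sharp within every such class of flows. We have not found this result in the literature. Its proof first builds an exact growing mode in an anisotropic medium, and then realizes that medium by the laminates of Murat and Tartar \cite{Tartar}. That inhomogeneous or anisotropic media can evade anti-dynamo theorems was observed in \cite{BW,PA}.

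Section \ref{sec:background} derives the Eulerian form of \eqref{eq:MP} and its linearization. Section \ref{sec:dynamo} determines the attainable dynamo growth rates, and Section \ref{sec:threshold} deduces the discount threshold. Global convergence and a modified co-state equation are the topic of Section \ref{sec:global}. Section \ref{sec:conclusions} lists what remains open.

\section{Mathematical background}\label{sec:background}

The following assumption is in force throughout. Its last condition is the one familiar from path integral control \cite{Kappen}.

\begin{assumption}\label{ass}
The state space is a flat torus $\T=\R^{d_x}/\Lambda$, where $\Lambda$ is a lattice. The drift $b$ and the cost $c\ge0$ are smooth. The matrices $G$, $R>0$ and $\Sigma>0$ are constant, and $GRG\tr$ is a positive multiple of $\Sigma$.
\end{assumption}

After a linear change of variables and a rescaling of the cost, we have $\Sigma=2I$ and $GRG\tr=I$. Only this product enters the equations, so we set $G=R=I$. Then
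\begin{equation}\label{eq:gstar}
\gamma_*=\frac14\inf_V\|b+\nabla V\|_\infty^2 .
\end{equation}
The value function is the unique smooth solution of the Hamilton--Jacobi--Bellman equation \cite{FS}
\begin{equation}\label{eq:HJB}
\gamma\hat v=h[\nabla\hat v],\qquad h[y]:=c+\langle b,y\rangle-\tfrac12|y|^2+\Div y .
\end{equation}
Solving \eqref{eq:HJB} for $c$ shows that every smooth function is, up to an additive constant, the value function of some cost $c\ge0$.

We represent vorticities by antisymmetric matrices, with $\langle H,H'\rangle=\sum_{i<j}H_{ij}H'_{ij}$. In this norm, $|HF|\le|H||F|$ for every vector $F$. For vector fields $F,Z,w$ and an antisymmetric field $H$, we write
\begin{align*}
(\curl F)_{ij}&=\partial_iF_j-\partial_jF_i,&(Z\wedge F)_{ij}&=Z_iF_j-Z_jF_i,\\
\Div_wF&=\sum_i(\partial_i+w_i)F_i,&(\Div_wH)_j&=\sum_i(\partial_i+w_i)H_{ij},
\end{align*}
and $\Div=\Div_0$. Direct calculation gives
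\begin{align}
\langle F,\Div_wH\rangle&=\Div_w(HF)-\langle H,\curl F\rangle,\label{eq:I1}\\
\Div_w\Div_wH&=-\langle\curl w,H\rangle,\label{eq:I2}\\
\curl\Div_w\omega&=\Delta\omega+\curl(\omega\tr w)\qquad\text{for }\omega=\curl F.\label{eq:I3}
\end{align}

When (\ref{eq:MP}c) is differentiated in time, the terms containing $\rho_t$ cancel. What remains is $\partial_ty=-\gamma y+Dy\,(b-y)+Db\tr y+\nabla c+\Delta y$, or equivalently
\begin{equation}\label{eq:Euler}
\partial_ty=-\gamma y+\nabla h[y]+\Div_w\omega,\qquad w=b-y,\quad\omega=\curl y .
\end{equation}
We take \eqref{eq:Euler} as the precise meaning of \eqref{eq:MP} without the gradient constraint. By \eqref{eq:I3},
\begin{equation}\label{eq:induction}
\partial_t\omega=-\gamma\omega+\Delta\omega+\curl(\omega\tr w).
\end{equation}
For $d_x=3$, this is the induction equation with velocity $-w$, unit diffusivity and damping $\gamma$.

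\begin{lemma}\label{lem:bounds}
Equation \eqref{eq:Euler} generates a global smooth semiflow on $C^1(\T;\R^{d_x})$. Each solution is bounded in every $C^k$, uniformly for $t\ge1$.
\end{lemma}

\begin{proof}
The equation is semilinear, so Duhamel's formula gives local existence, smooth dependence on the data and smoothness for $t>0$. The closed loop drift satisfies
\begin{equation}\label{eq:w}
\partial_tw=\Delta w+Dw\,w-\gamma w+(Db\tr-Db)w+f,\qquad f=\gamma b-Db\tr b-\nabla c-\Delta b .
\end{equation}
The antisymmetric term is orthogonal to $w$. The maximum principle for $|w|^2$ therefore gives $\|w_t\|_\infty\le\max(\|w_0\|_\infty,\|f\|_\infty/\gamma)$. Now \eqref{eq:w} is a heat equation with a source bounded by $C(1+|Dw|)$. Duhamel's formula on short time intervals of fixed length bounds $Dw$, and then successively all higher derivatives.
\end{proof}

\begin{remark}\label{rem:PMP}
Let $y$ be an equilibrium of \eqref{eq:Euler}, and run \eqref{eq:SDE} with $U_t=-{\rm P}_t$, where ${\rm P}_t=y({\rm X}_t)$. It\^o's formula gives
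\[
\dd{\rm P}_t=\bigl(\gamma{\rm P}_t-Db({\rm X}_t)\tr{\rm P}_t-\nabla c({\rm X}_t)\bigr)\dd t+\sqrt2\,Dy({\rm X}_t)\,\dd B_t .
\]
This is a solution of the stochastic Pontryagin equations with bounded co-state. By \eqref{eq:HJB}, its cost exceeds the optimum by $\frac12\mathbb E\int_0^\infty e^{-\gamma t}|y-\nabla\hat v|^2({\rm X}_t)\,\dd t$. If $\curl y\not\equiv0$, the excess is positive for every initial state.
\end{remark}

We call $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda>0$ a \emph{dynamo eigenvalue} of a smooth field $w$ if
\begin{equation}\label{eq:eigen}
\lambda E=\Div_w\curl E
\end{equation}
has a smooth solution $E\not\equiv0$. Then $\omega=\curl E$ is a non-zero eigenfunction of the induction operator \eqref{eq:I3}. Conversely, such an eigenfunction gives $E=\lambda^{-1}\Div_w\omega$.

\begin{lemma}\label{lem:linear}
The linearization of \eqref{eq:Euler} at $\nabla\hat v$ is $\partial_tz=(\mathcal A-\gamma)z$, where
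\[
\mathcal Az=\nabla\Div_wz+\Div_w\curl z,\qquad w=b-\nabla\hat v .
\]
The spectrum of $\mathcal A$ in $\{\operatorname{Re}\lambda>0\}$ consists exactly of the dynamo eigenvalues of $w$.
\end{lemma}

\begin{proof}
The formula holds because $\omega=0$ at $\nabla\hat v$. The principal part of $\mathcal A$ is $\Delta$, so the spectrum consists of eigenvalues with smooth eigenfunctions. Let $\operatorname{Re}\lambda>0$. The scalar operator $\lambda-\Div_w\nabla$ is invertible, since $\Div_w\nabla$ generates a Markov semigroup.

If $\mathcal Az=\lambda z$ with $z\not\equiv0$, put $\phi=\lambda^{-1}\Div_wz$. Then $E=z-\nabla\phi$ solves \eqref{eq:eigen}. If $E$ vanished, we would have $\lambda\phi=\Div_w\nabla\phi$, hence $\phi=0$ and $z=0$. Conversely, given $E$, solve $(\lambda-\Div_w\nabla)\phi=\Div_wE$. Then $z=E+\nabla\phi$ satisfies $\mathcal Az=\lambda z$ and $\curl z\not\equiv0$.
\end{proof}

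\section{Dynamos with prescribed circulations}\label{sec:dynamo}

In this section, we fix $b$ and ask which dynamo eigenvalues occur for the flows $b+\nabla\psi$. The upper bound is an energy estimate. The remaining subsections construct flows that approach it.

\subsection{Energy bound}

The following estimate is that of Childress \cite{Childress}, carried out in the weighted space used for Witten's Laplacian \cite{Witten}. Its second case will handle the nonlinear equation.

\begin{lemma}\label{lem:energy}
Let $E\not\equiv0$ be a smooth solution of \eqref{eq:eigen}. Suppose that $w=a+\nabla\psi$, or that $E$ is real and $w=a+\nabla\psi-E$. Then $\operatorname{Re}\lambda\le\frac14\|a\|_\infty^2$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:I1}, with $F=\bar E$ and $H=\omega=\curl E$, against $e^\psi$. For real $E$ we have $\langle E,\omega E\rangle=0$. In both cases, therefore,
\[
\int_\T\bigl(\lambda|E|^2+|\omega|^2\bigr)e^\psi\,\dd x=\int_\T\langle a,\omega\bar E\rangle\,e^\psi\,\dd x .
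\]
Now use $|a||\omega||E|\le|\omega|^2+\frac14|a|^2|E|^2$.
\end{proof}

The proof shows what a real mode needs in order to grow at rate $\lambda$. For $w=b+\nabla\psi$, its energy flux $S=e^\psi\omega E$ is orthogonal to $E$ and satisfies
\[
\Div_bS=e^\psi\bigl(\lambda|E|^2+|\omega|^2\bigr)\ge2\sqrt\lambda\,|S| .
\]
We will find a flux with these properties first and the weight $e^\psi$ last. From here until Theorem \ref{thm:dynamo}, we assume $d_x\ge3$ and fix $\lambda\in(0,\gamma_*)$.

\subsection{Construction of the flux}

We use two facts from geometry. First, every smooth knot in a contact three-manifold is isotopic to a knot tangent to the contact planes \cite[Theorem 3.3.1]{Geiges}. Second, given a bracket generating distribution on a compact connected manifold, any two points are joined by a path tangent to it, of uniformly bounded length. The latter is the Chow--Rashevskii theorem \cite{Montgomery}.

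\begin{lemma}\label{lem:flux}
There are smooth real vector fields $E,Y_1,Y_2,S$ on $\T$ such that $E$ has no zeros, $Y_1,Y_2,S$ are orthogonal to $E$, and everywhere
\begin{equation}\label{eq:flux}
\langle Y_1,(\curl E)Y_2\rangle=1,\qquad\Div_bS>2\sqrt\lambda\,|S| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=2\sqrt\lambda$.

\emph{Step 1: a loop.} There is a closed curve $\Gamma$, of length $\ell$, with
\begin{equation}\label{eq:loop}
\oint_\Gamma\langle b,\dd x\rangle>\kappa\ell .
\end{equation}
This is the usual characterization of the critical value \cite{CIPP}, and we recall the argument. If there were no such curve, the infimum $V(x)$ of $\int(\kappa|\dot\sigma|-\langle b,\dot\sigma\rangle)$ over paths $\sigma$ from a fixed point to $x$ would be finite. It would satisfy $V(x+z)-V(x)\le\kappa|z|-\langle b(x),z\rangle+O(|z|^2)$. Hence $V$ would be Lipschitz with $|b+\nabla V|\le\kappa$ almost everywhere, and mollification would give $\gamma_*\le\lambda$.

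\emph{Step 2: the field $E$.} Use angular coordinates $\theta_1,\dots,\theta_{d_x}$ to write $\T=\T^3\times\T^{d_x-3}$. After a small perturbation, $\Gamma$ is smooth and projects to an embedded knot in $\T^3$. Consider
\[
\alpha=\cos\theta_3\,\dd\theta_1+\sin\theta_3\,\dd\theta_2,\qquad\xi_1=\partial_{\theta_3},\qquad\xi_2=-\sin\theta_3\,\partial_{\theta_1}+\cos\theta_3\,\partial_{\theta_2}.
\]
Then $\alpha(\xi_1)=\alpha(\xi_2)=0$ and $\dd\alpha(\xi_1,\xi_2)=1$, so $\alpha$ is a contact form on $\T^3$. By the first fact and isotopy extension, some diffeomorphism $\Phi$ of $\T^3$ maps the knot to a curve tangent to $\ker\alpha$. Let $E,Y_1,Y_2$ be the pullbacks of $\alpha,\xi_1,\xi_2$ under $\Phi\times{\rm id}$, with the one-form identified with a vector field by the flat metric. The first relation in \eqref{eq:flux} holds.

Call a vector field \emph{horizontal} if it is orthogonal to $E$. The tangent of $\Gamma$ is horizontal. Since $\langle E,[Y_1,Y_2]\rangle=-1$, the horizontal distribution is bracket generating.

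\emph{Step 3: duality.} Consider the continuous functions that lie strictly below $\Div_bS-\kappa|S|$ for some smooth horizontal $S$. They form an open convex cone that contains all negative functions. We must show that it contains zero. If it does not, the Hahn--Banach theorem gives a probability measure $\mu$ with
\begin{equation}\label{eq:dual}
\int_\T\bigl(\Div_bS-\kappa|S|\bigr)\dd\mu\le0\qquad\text{for all smooth horizontal }S .
\end{equation}

We claim that $\mu$ has a density bounded above and away from zero. Extend $\mu$ periodically and let $\mu_\epsilon=\varphi_\epsilon*\mu$, where $\varphi_\epsilon$ is the probability density proportional to $(\epsilon^2+|x|^2)^{-d_x}$. Let $Z$ be a smooth horizontal field. Inserting the periodization of $\pm\varphi_\epsilon(x-\cdot)Z$ into \eqref{eq:dual} gives
\[
\left|\int_{\R^{d_x}}\bigl\langle Z(x'),\nabla\varphi_\epsilon(x-x')\bigr\rangle\,\mu(\dd x')\right|\le C\mu_\epsilon(x).
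\]
Since $|x||\nabla\varphi_\epsilon(x)|\le2d_x\varphi_\epsilon(x)$, replacing $Z(x')$ by $Z(x)$ only changes the constant. Thus $|\langle Z,\nabla\log\mu_\epsilon\rangle|\le C$, uniformly in $\epsilon$. Apply this to the horizontal projections of the coordinate fields. By the Chow--Rashevskii theorem, the oscillation of $\log\mu_\epsilon$ is uniformly bounded, and the claim follows.

Finally, let $Z$ be a smooth horizontal extension of the unit tangent of $\Gamma$. For smooth $u_0\ge0$, solve
\[
\partial_tu=\Div(uZ)+qu,\qquad q=\langle b,Z\rangle-\tfrac\kappa2(1+|Z|^2).
\]
Then $u\ge0$ and $\partial_tu\le\Div_b(uZ)-\kappa|uZ|$, so $\int u_t\,\dd\mu$ does not increase. By the claim, $\int u_t\,\dd x\le C\int u_0\,\dd x$ with $C$ independent of $t$ and $u_0$. On the other hand, mass is carried along $-Z$ and grows at rate $q$. Take $t=n\ell$ and let $u_0$ concentrate at a point of $\Gamma$. We obtain
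\[
\exp\Bigl(n\oint_\Gamma\langle b,\dd x\rangle-n\kappa\ell\Bigr)\le C\qquad\text{for all }n\in\mathbb N,
\]
which contradicts \eqref{eq:loop}.
\end{proof}

\subsection{An exact mode in an anisotropic medium}

A \emph{medium} is a pair $m=(m_1,m_2)$ of measurable, bounded, uniformly positive fields of symmetric operators. The first acts on vectors and the second on antisymmetric matrices. We put
\begin{equation}\label{eq:L}
L_mF=\lambda m_1F-\Div_b(m_2\curl F).
\end{equation}
For a subspace $\mathsf V\subset\R^{d_x}$, let $[\mathsf V]$ be the pair of orthogonal projections onto $\mathsf V$ and onto the span of $\mathsf V\wedge\mathsf V$. The second projection is zero if $\mathsf V$ is a line. We write $\mathbb I=[\R^{d_x}]$. For a smooth \emph{scalar} medium $m=e^\psi\mathbb I$, we have
\begin{equation}\label{eq:scalar}
L_mF=e^\psi\bigl(\lambda F-\Div_{b+\nabla\psi}\curl F\bigr).
\end{equation}
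Our aim is therefore a smooth scalar medium for which $L_m$ has a kernel. We begin with a medium assembled from planes and lines.

\begin{lemma}\label{lem:medium}
Let $E$ be the field of Lemma \ref{lem:flux}. There is a smooth medium
\begin{equation}\label{eq:m0}
m^0(x)=\epsilon\mathbb I+(\epsilon I,0)+\sum_{l=1}^5\tau_l(x)[\mathsf V_l(x)],\qquad\epsilon>0,\quad\tau_l\ge0,\quad\dim\mathsf V_l\le2,
\end{equation}
such that $L_{m^0}E=0$.
\end{lemma}

\begin{proof}
Write $\omega=\curl E$. For $\delta>0$, take a smooth partition of unity $\chi_++\chi_-=1$ with $\chi_\pm$ supported in $\{\pm\langle S,\omega Y_2\rangle>-\delta\}$. Let $(\chi_l,Z_l)$, $l=1,\dots,4$, run through the pairs $(\chi_\pm,S\pm\delta Y_1)$ and $(\chi_\pm,\mp\delta Y_1)$. Each $Z_l$ is horizontal, and $\langle Z_l,\omega Y_2\rangle\ne0$ on the support of $\chi_l$. Moreover $\sum_l\chi_lZ_l=S$. By \eqref{eq:flux}, we can fix $\delta$ so small that
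\begin{equation}\label{eq:margin}
\Div_bS>2\sqrt\lambda\sum_{l=1}^4\chi_l|Z_l| .
\end{equation}
Near the support of $\chi_l$, put $H_l=Z_l\wedge(E/|E|^2+t_lY_2)$. Then $H_lE=Z_l$, and there is a unique smooth function $t_l$ for which
\[
\langle H_l,\omega\rangle=\sqrt\lambda\,|Z_l|>0 .
\]
Let $\mathsf V_l$ be the plane spanned by the two factors of $H_l$, and set
\[
\tau_l=\frac{\chi_l|H_l|^2}{\langle H_l,\omega\rangle},\qquad m'=\epsilon\mathbb I+(\epsilon I,0)+\sum_{l=1}^4\tau_l[\mathsf V_l].
\]
The projection of $\omega$ onto $\mathsf V_l\wedge\mathsf V_l$ is $\langle H_l,\omega\rangle H_l/|H_l|^2$. The projection of $E$ onto $\mathsf V_l$ has length $|H_lE|/|H_l|$. Consequently
\[
m_2'\omega=\epsilon\omega+\sum_l\chi_lH_l,\qquad\lambda\langle m_1'E,E\rangle=\sqrt\lambda\sum_l\chi_l|Z_l|+O(\epsilon).
\]
By \eqref{eq:I1}, the residual $Q=-\lambda^{-1}L_{m'}E$ satisfies
\[
\lambda\langle Q,E\rangle=\Div_bS-2\sqrt\lambda\sum_l\chi_l|Z_l|+O(\epsilon).
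\]
This is positive for small $\epsilon$ by \eqref{eq:margin}. Adding $QQ\tr/\langle Q,E\rangle$ to $m_1'$ cancels the residual. It supplies the fifth term of \eqref{eq:m0}, with $\mathsf V_5=\R Q$.
\end{proof}

\subsection{Persistence of the kernel}

A small change of the medium may destroy the kernel. We therefore work with a finite-dimensional family of media, in which Brouwer's theorem will locate a singular member.

Let $\mathcal X$ be the Hilbert space of real fields $F\in L^2$ with $\curl F\in L^2$. We regard $L_m$ as an operator $\mathcal X\to\mathcal X^*$ through
\[
(L_mF)(F')=\int_\T\Bigl(\lambda\langle m_1F,F'\rangle+\langle m_2\curl F,\curl F'-b\wedge F'\rangle\Bigr)\dd x .
\]
It is Fredholm of index zero. To see this, let $\mathcal X_0$ be the space of curl-free fields and $\mathcal X_1$ its complement in $\mathcal X$ with respect to $\int\langle m_1\cdot,\cdot\rangle$. Each $F\in\mathcal X_1$ is the $m_1$-orthogonal projection of its own divergence-free part, which is bounded in ${\rm H}^1$ by $C\|F\|_{\mathcal X}$. Hence $\mathcal X_1$ embeds compactly in $L^2$. The form vanishes for $F\in\mathcal X_0$ and $F'\in\mathcal X_1$, so it is block triangular. It is coercive on $\mathcal X_0$, and coercive up to a compact term on $\mathcal X_1$.

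Let $E_1=E,E_2,\dots,E_k$ be a basis of $\ker L_{m^0}$. Smooth fields are dense in $\mathcal X^*$. We can thus choose smooth $g_j$ with $\int\langle g_j,E_i\rangle\,\dd x=\delta_{ij}$, and smooth $f_1,\dots,f_k$ spanning a complement of the range. For every medium, the bordered operator
\[
\mathcal B_m(F,r)=\Bigl(L_mF-\sum_jr_jf_j,\ \Bigl(\int_\T\langle g_j,F\rangle\,\dd x\Bigr)_{j=1}^k\Bigr)
\]
is Fredholm of index zero on $\mathcal X\times\R^k$. It is invertible for $m=m^0$. Whenever it is invertible, we define $r(m)$ by
\begin{equation}\label{eq:bordered}
\mathcal B_m(F,r(m))=(0,e_1),
\end{equation}
where $e_1$ is the first unit vector. If $r(m)=0$, then $F$ is a non-zero element of $\ker L_m$.

Since $E$ has no zeros, there are smooth symmetric matrix fields $M_j$ with $\lambda M_jE=f_j$. Put
\begin{equation}\label{eq:family}
m^p=m^0+\Bigl(\sum_jp_jM_j,\,0\Bigr),\qquad p\in\R^k,\quad|p|\le\eta .
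\end{equation}
We fix $\eta>0$ so small that all $\mathcal B_{m^p}$ are invertible and all matrices $\epsilon I+\sum_jp_jM_j(x)$ are diagonally dominant with positive diagonal. The solution of \eqref{eq:bordered} is then $(E,p)$.

A family of media $(m^p)_{|p|\le\eta}$, continuous in $p$ in the $L^\infty$ norm, is called \emph{good} if every $\mathcal B_{m^p}$ is invertible and $|r(m^p)-p|<\eta$. The family \eqref{eq:family} is good. In any good family, Brouwer's theorem for $p\mapsto p-r(m^p)$ yields a parameter with $r(m^p)=0$.

We use the following version of H-convergence \cite{Tartar}. Media $m^n$ with common upper and lower bounds \emph{converge} to a medium $m$ if, along any subsequence, the conditions
\[
F_n\rightharpoonup F\text{ in }\mathcal X,\qquad\Div(m_1^nF_n)\text{ and }\Div(m_2^n\curl F_n)\text{ bounded in }L^2
\]
imply $m_1^nF_n\rightharpoonup m_1F$ and $m_2^n\curl F_n\rightharpoonup m_2\curl F$ in $L^2$. Almost everywhere convergence with common bounds is a special case. Continuous families $m^{n,p}$ converge to a family $m^p$ if $m^{n,p_n}$ converges to $m^p$ whenever $p_n\to p$.

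\begin{lemma}\label{lem:open}
If a sequence of continuous families converges to a good family, then all but finitely many of them are good.
\end{lemma}

\begin{proof}
Let $p_n\to p$ along a subsequence, abbreviate $m^n=m^{n,p_n}$, and suppose that
\[
\mathcal B_{m^n}(F_n,r_n)=(0,t_ne_1),\qquad\|F_n\|_{\mathcal X}+|r_n|+|t_n|=1 .
\]
The fields $D_n=m_1^nF_n$ and $H_n=m_2^n\curl F_n$ satisfy $\lambda D_n-\Div_bH_n=\sum_jr_{n,j}f_j$. Hence $\Div H_n$ is bounded in $L^2$. Applying $\Div_b$ and using \eqref{eq:I2} shows that $\Div D_n$ is bounded in $L^2$ as well. Every weak subsequential limit $(F,r,t)$ therefore solves $\mathcal B_{m^p}(F,r)=(0,te_1)$.

We show that $t\ne0$. Otherwise $F=0$ and $r=0$. Decompose $F_n=\nabla\phi_n+A_n$, with $\phi_n$ of mean zero and $\Div A_n=0$. Both $\phi_n$ and $A_n$ tend to zero weakly in ${\rm H}^1$, hence strongly in $L^2$. It follows that
\[
\int_\T\bigl(\langle D_n,F_n\rangle+\langle H_n,\curl F_n\rangle\bigr)\dd x=\int_\T\bigl(\langle D_n-\Div H_n,A_n\rangle-\phi_n\Div D_n\bigr)\dd x\to0 .
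\]
So $\|F_n\|_{\mathcal X}\to0$, which contradicts the normalization.

Taking $t_n=0$ shows that $\mathcal B_{m^n}$ is injective, and thus invertible, for large $n$. Applying the argument to the normalized solutions of \eqref{eq:bordered} gives $r(m^n)\to r(m^p)$. The lemma follows by compactness of the parameter ball.
\end{proof}

\subsection{Lamination}

We now replace the planes and lines in \eqref{eq:m0} by thin layers of a scalar medium.

\begin{lemma}\label{lem:laminate}
There is a good family $e^{\psi_p}\mathbb I$ with $p\mapsto\psi_p$ continuous into $C^\infty(\T)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the laminate formula.} We recall the argument from \cite{Tartar}. Fix a unit vector $\nu$. Split the space of vectors into $\R\nu$ and its orthogonal complement. Likewise, split the antisymmetric matrices into $\nu\wedge\R^{d_x}$ and its complement. In both cases we label the first part $\perp$ and the second $\parallel$. For either component $M$ of a medium, the relation $\sigma=M\alpha$ is equivalent to $(\sigma_\parallel,\alpha_\perp)=\widehat M(\alpha_\parallel,\sigma_\perp)$, where
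\[
\widehat M=\begin{pmatrix}M_{\parallel\parallel}-M_{\parallel\perp}M_{\perp\perp}^{-1}M_{\perp\parallel}&M_{\parallel\perp}M_{\perp\perp}^{-1}\\[2pt]-M_{\perp\perp}^{-1}M_{\perp\parallel}&M_{\perp\perp}^{-1}\end{pmatrix}.
\]
The map $M\mapsto\widehat M$ is a homeomorphism from the positive definite operators onto a convex set. This set consists of the operators with symmetric positive definite diagonal blocks and skew off-diagonal part.

On an open set, alternate two constant media $m^+$ and $m^-$ in layers normal to $\nu$, with period $1/n$ and volume fractions $\vartheta$ and $1-\vartheta$. As $n\to\infty$, these laminates converge there to the medium $m^*$ given by
\begin{equation}\label{eq:laminate}
\widehat{m^*}=\vartheta\,\widehat{m^+}+(1-\vartheta)\,\widehat{m^-}.
\end{equation}
Indeed, take $\alpha=F_n$ or $\alpha=\curl F_n$ as in the definition of convergence, and let $\sigma$ be its image under the laminate. Then $\Div\sigma$ and the exterior derivative of $\alpha$ are bounded in $L^2$. So the $\nu$-derivative of $u_n=(\alpha_\parallel,\sigma_\perp)$ is a sum of $L^2$-bounded fields and tangential derivatives of such fields. The difference between the transform of the laminate and $\widehat{m^*}$ is the $\nu$-derivative of a function of $\langle\nu,x\rangle$ of size $O(1/n)$. Multiply this difference by $u_n$ and by a test function. Integrating by parts, first along $\nu$ and then tangentially, shows that the integral is $O(1/n)$. The weak limits thus satisfy $\sigma=m^*\alpha$.

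\emph{Step 2: piecewise constant media.} Freeze the variable $x$ in \eqref{eq:family} on the cells of a fine polyhedral partition. The resulting family is good by Lemma \ref{lem:open}. A symmetric diagonally dominant matrix with positive diagonal is a non-negative combination of the projections onto the lines through $e_i$ and $e_i\pm e_j$, and the coefficients can be chosen continuously. On each cell, the family therefore has the form
\begin{equation}\label{eq:cell}
\tau_0(p)\,\mathbb I+\sum_{l=1}^N\tau_l(p)[\mathsf V_l].
\end{equation}
Here $\tau_0>0$ and $\tau_l\ge0$ are continuous, and the $\mathsf V_l$ are proper subspaces independent of $p$. We call $\sum_l\operatorname{codim}\mathsf V_l$ the complexity of the cell.

\emph{Step 3: reducing the complexity.} On a cell with $N\ge1$, choose a unit vector $\nu$ orthogonal to $\mathsf V_N$. Let $m^-$ be \eqref{eq:cell} without its last term, and put
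\[
m^+=\mathbb I+\vartheta^{-1}\tau_N(p)[\mathsf V_N\oplus\R\nu].
\]
Both media have the form \eqref{eq:cell}, with smaller complexity. The medium $m^+$ is block diagonal, and the $\parallel$ block of $[\mathsf V_N\oplus\R\nu]$ is $[\mathsf V_N]$. As $\vartheta\to0$, we thus have $\vartheta\,\widehat{m^+}\to\operatorname{diag}(\tau_N[\mathsf V_N],0)$. By \eqref{eq:laminate},
\[
m^*\longrightarrow m^-+\tau_N[\mathsf V_N]
\]
uniformly in $p$, and the limit is \eqref{eq:cell}.

Carry this out on all non-scalar cells at once and apply Lemma \ref{lem:open} twice. First choose $\vartheta$ so small that the family $m^*$ is good. Then choose $n$ so large that the laminated family is good. We obtain a good family of the form \eqref{eq:cell} on a finer finite partition, with smaller maximal complexity.

After finitely many repetitions, the family is scalar. Mollifying it in $x$ and using Lemma \ref{lem:open} once more completes the proof.
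\end{proof}

We can now state the result of this section.

\begin{theorem}\label{thm:dynamo}
Let $b$ be a smooth vector field on a flat torus $\T$, and let $\gamma_*$ be given by \eqref{eq:gstar}.
\begin{enumerate}
\item[(i)] For every smooth $\psi$, all dynamo eigenvalues of $b+\nabla\psi$ satisfy $\operatorname{Re}\lambda\le\gamma_*$.
\item[(ii)] If $d_x\ge3$, then every $\lambda\in(0,\gamma_*)$ is a dynamo eigenvalue of $b+\nabla\psi$ for some smooth $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{lem:energy} with $a=b+\nabla V$ and minimize over $V$. For (ii), the family of Lemma \ref{lem:laminate} contains a member with $r=0$. By \eqref{eq:scalar}, this gives a non-zero solution $F\in\mathcal X$ of \eqref{eq:eigen} with $w=b+\nabla\psi_p$. By \eqref{eq:I3}, its vorticity solves $(\lambda-\Delta)\omega=\curl(\omega\tr w)$ and is therefore smooth. So is $F=\lambda^{-1}\Div_w\omega$.
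\end{proof}

\begin{remark}
For $d_x\ge3$, Theorem \ref{thm:dynamo} is a converse to the anti-dynamo theorem for potential flows. Every smooth flow that is not a gradient, however weak, becomes a dynamo when a suitable gradient is added.
\end{remark}

\section{The discount threshold}\label{sec:threshold}

We return to the control problem and to the two questions of the introduction.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, fix the drift $b$, and consider the semiflow \eqref{eq:Euler} on $C^1(\T;\R^{d_x})$.
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_*$, then for every cost $c$ the field $\nabla\hat v$ is the only equilibrium, and it is locally exponentially stable.
\item[(ii)] If $d_x\ge3$ and $0<\gamma<\gamma_*$, there is a smooth cost $c\ge0$ for which $\nabla\hat v$ is unstable. For this cost, the initial data whose solutions converge to $\nabla\hat v$ form a meagre set.
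\item[(iii)] If $d_x\ge3$ and $0<\gamma<\gamma_*$, there is a smooth cost $c\ge0$ for which \eqref{eq:Euler} has a smooth equilibrium $y$ with $\curl y\not\equiv0$. The associated control law is strictly suboptimal from every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $V$ with $\frac14\|b+\nabla V\|_\infty^2<\gamma$. Given an equilibrium $y$, put $v=h[y]/\gamma$ and $E=y-\nabla v$. Then \eqref{eq:Euler} becomes
\[
\gamma E=\Div_w\curl E,\qquad w=(b+\nabla V)-\nabla(V+v)-E .
\]
The second case of Lemma \ref{lem:energy} forces $E=0$. Hence $v$ solves \eqref{eq:HJB}, and $y=\nabla\hat v$. By Lemma \ref{lem:linear} and Theorem \ref{thm:dynamo}(i), the spectrum of the linearization lies in $\{\operatorname{Re}\lambda\le\gamma_*-\gamma\}$. The principle of linearized stability \cite[Section 5.1]{Henry} now applies.

(ii) Choose $\lambda\in(\gamma,\gamma_*)$ and take $\psi$ from Theorem \ref{thm:dynamo}(ii). Use \eqref{eq:HJB} to define a cost $c\ge0$ with $\nabla\hat v=-\nabla\psi$. Let $\Psi$ be the time-one map of \eqref{eq:Euler}. The operator $K=D\Psi(\nabla\hat v)$ is compact, and by Lemma \ref{lem:linear} it has the eigenvalue $e^{\lambda-\gamma}>1$. Hence there are an invariant splitting $z=z_u+z_s$ with non-trivial first part, an equivalent norm $\max(\|z_u\|,\|z_s\|)$, and numbers $a_1>a_2>1$ such that
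\[
\|Kz_u\|\ge a_1\|z_u\|,\qquad\|Kz_s\|\le a_2\|z_s\| .
\]
Take a closed ball about $\nabla\hat v$ on which $\|D\Psi-K\|\le(a_1-a_2)/2$. Let $\mathcal W$ be the closed set of points whose forward orbits under $\Psi$ stay in this ball. Suppose the difference $z$ of two points of the ball satisfies $\|z_u\|\ge\|z_s\|$. Then so does the difference of their images, and $\|z_u\|$ grows by a factor of at least $(a_1+a_2)/2$. Consequently all differences of points of $\mathcal W$ lie in the closed proper cone $\mathcal C=\{\|z_u\|\le\|z_s\|\}$.

Suppose that $\Psi^{-n}(\mathcal W)$ has an interior point $y_0$, which we may take smooth. Then the range of $D\Psi^n(y_0)$ lies in $\mathcal C$. But this range is dense. Indeed, a functional that annihilates it is the datum of a solution of the adjoint equation that vanishes after time $n$. The adjoint is a heat system with smooth lower order coefficients, and such systems have the backward uniqueness property \cite{Ghidaglia}. So the functional is zero.

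Thus all the closed sets $\Psi^{-n}(\mathcal W)$, $n\ge0$, are nowhere dense. The case $n=0$ proves instability. Their union contains every initial datum whose solution converges to $\nabla\hat v$.

(iii) Take the good family $m^p=e^{\psi_p}\mathbb I$ of Lemma \ref{lem:laminate} for $\lambda=\gamma$, and fix an integer $j>d_x/2$. By \eqref{eq:scalar}, \eqref{eq:I3} and elliptic regularity, $L_{m^p}F\in{\rm H}^j$ implies $\curl F\in{\rm H}^{j+1}$ and then $F\in{\rm H}^j$. So $\mathcal B_{m^p}$ is an isomorphism
\[
\{F\in{\rm H}^j:\curl F\in{\rm H}^{j+1}\}\times\R^k\longrightarrow{\rm H}^j\times\R^k,
\]
and it depends continuously on $p$. Let $\Pi F$ be the divergence-free part of $F$, so that $F-\Pi F$ is a gradient. For small $s>0$, consider
\[
\mathcal B_{m^p}(F,r)=\bigl(-se^{\psi_p}(\curl F)\tr\Pi F,\ e_1\bigr).
\]
Since ${\rm H}^j$ is an algebra, the contraction principle gives a solution that is continuous in $p$. As $s\to0$, it tends to the solution of \eqref{eq:bordered}, uniformly in $p$. For small $s$ we thus still have $|r-p|<\eta$, and Brouwer's theorem gives a parameter with $r=0$. For this parameter,
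\[
\gamma F=\Div_w\curl F,\qquad w=b+\nabla\psi_p-s\Pi F,\qquad F\not\equiv0 .
\]
In particular $\curl F\not\equiv0$. Since $\Pi F$ has one derivative more than $\curl F$, elliptic regularity for \eqref{eq:I3} shows inductively that $F$ is smooth.

Put $y=b-w=s\Pi F-\nabla\psi_p$. Then $\curl y=s\curl F$, and
\[
-\gamma y+\Div_w\curl y=\gamma s(F-\Pi F)+\gamma\nabla\psi_p
\]
is the gradient of a smooth function $\phi$. Choose $c\ge0$ so that $h[y]+\phi$ is constant. Then $y$ is an equilibrium of \eqref{eq:Euler}, and Remark \ref{rem:PMP} gives the last assertion.
\end{proof}

\begin{example}
For a constant drift, $\gamma_*=|b|^2/4$, because every $V$ has a critical point. For $b\ne0$ and $d_x=3$, Theorem \ref{thm:dynamo} therefore produces dynamos whose velocity field has no vorticity at all. For the shear $b=(\sin x_2,0,0)\tr$ on $\R^3/2\pi\mathbb Z^3$, the choice $V=0$ and the circulation along a line with $x_2=\pi/2$ give $\gamma_*=1/4$.
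\end{example}

\begin{remark}
Theorem \ref{thm:main}(ii) is compatible with the convergence theorem of \cite{OR}. That theorem starts from $P_0=0$ exactly, and then $\omega$ stays zero. For the cost in (ii), convergence fails for generic initial co-states arbitrarily close to zero. Note also that for an artificial viscosity $\Sigma=\epsilon I$ and a fixed non-gradient drift, the threshold \eqref{eq:gstar general} is proportional to $1/\epsilon$.
\end{remark}

\section{Global convergence}\label{sec:global}

In this section, we describe situations in which every initial co-state field leads to the optimal control. It is enough to control the vorticity.

\begin{lemma}\label{lem:vorticity}
If a solution of \eqref{eq:Euler} satisfies $\|\omega_t\|_{L^1}\to0$, then $y_t\to\nabla\hat v$ in every $C^k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bounds} and interpolation, $\omega_t\to0$ in every $C^k$. Put
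\[
\phi_t=\int_1^te^{-\gamma(t-s)}h[y_s]\,\dd s,\qquad E_t=y_t-\nabla\phi_t .
\]
Then $\phi_t$ is bounded in every $C^k$. Also $\partial_tE=-\gamma E+\Div_w\omega$, so $E_t\to0$ in every $C^k$. It follows that $\partial_t\phi=-\gamma\phi+h[\nabla\phi]+o(1)$, uniformly on $\T$. Subtract \eqref{eq:HJB} and apply the maximum principle to obtain $\|\phi_t-\hat v\|_\infty\to0$. Interpolation finishes the proof.
\end{proof}

\subsection{Planar and reversible problems}

The planar case is Zeldovich's theorem in the form given in \cite[Chapter V]{AK}. The reversible case uses the Hamiltonian of \cite{OR}, whose density is $h[y]$. Vorticity acts as a source for this density, much as it does for the head pressure of steady viscous flow \cite{GW}.

\begin{theorem}\label{thm:global}
Let Assumption \ref{ass} hold, and suppose that $d_x\le2$ or $\gamma_*=0$. Then, for every $c$ and every $\gamma>0$, all solutions of \eqref{eq:Euler} converge to $\nabla\hat v$ in every $C^k$.
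\end{theorem}

\begin{proof}
For $d_x=1$ there is no vorticity. For $d_x=2$, equation \eqref{eq:induction} reads $\partial_t\omega_{12}=-\gamma\omega_{12}+\Delta\omega_{12}+\Div(\omega_{12}w)$. Hence $\|\omega_t\|_{L^1}\le e^{-\gamma t}\|\omega_0\|_{L^1}$, and Lemma \ref{lem:vorticity} applies.

If $\gamma_*=0$, all circulations of $b$ vanish, so $b=-\nabla V$ and $\curl w=-\omega$. Write $h=h[y]$. Since $\partial_th=\Div_w\partial_ty$, equations \eqref{eq:Euler} and \eqref{eq:I2} give
\[
\partial_th=\Delta h+\langle w,\nabla h\rangle+|\omega|^2-\gamma\Div_wy .
\]
Fix $T>1$. Solve $-\partial_t\varrho=\Delta\varrho-\Div(\varrho w)$ backward on $[1,T]$, with $\varrho_T$ the uniform probability density, and put $u=w-\nabla\log\varrho$. Then $\partial_t\varrho=\Div(\varrho u)$ and $\nabla(V+\log\varrho)=-y-u$. Therefore
\begin{align*}
\frac{\dd}{\dd t}\int_\T\varrho h\,\dd x&=\int_\T\varrho\bigl(|\omega|^2-\gamma\langle u,y\rangle\bigr)\dd x,\\
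\frac{\dd}{\dd t}\int_\T\varrho(V+\log\varrho)\,\dd x&=\int_\T\varrho\bigl(|u|^2+\langle u,y\rangle\bigr)\dd x .
\end{align*}
Adding $\gamma$ times the second identity to the first yields
\begin{equation}\label{eq:Lyapunov}
\frac{\dd}{\dd t}\int_\T\varrho\bigl(h+\gamma V+\gamma\log\varrho\bigr)\dd x=\int_\T\varrho\bigl(|\omega|^2+\gamma|u|^2\bigr)\dd x .
\end{equation}
The density $\varrho$ is bounded above and away from zero, independently of $T$. For $t\ge T-1$, this follows from the maximum principle. For earlier times, it follows from conservation of mass and the two-sided bounds on the fundamental solution at unit time \cite{Aronson}, which are uniform by Lemma \ref{lem:bounds}. Integrating \eqref{eq:Lyapunov} and letting $T\to\infty$ gives $\int_1^\infty\|\omega_t\|_{L^2}^2\,\dd t<\infty$. Since $\partial_t\omega$ is bounded, $\|\omega_t\|_{L^2}\to0$, and Lemma \ref{lem:vorticity} applies again.
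\end{proof}

\subsection{A modified co-state equation}

The instability enters when $Dy\tr w$ is replaced by $Dy\,w$, a step that is harmless for gradients. The conservative form appears in the derivations of \cite{OR,OR2}. Its transport term is restored by adding
\begin{equation}\label{eq:correction}
\bigl(Dy_t(X_t)\tr-Dy_t(X_t)\bigr)\bigl(b(X_t)-GRG\tr P_t\bigr)
\end{equation}
to the right-hand side of (\ref{eq:MP}b). This term vanishes for irrotational co-states and requires only the Jacobian of the regression function. In our normalization, it turns \eqref{eq:Euler} into
\begin{equation}\label{eq:modified}
\partial_ty=-\gamma y+\nabla h[y]+\Div\omega .
\end{equation}

\begin{theorem}
Let Assumption \ref{ass} hold. For every dimension, drift, cost and $\gamma>0$, all solutions of \eqref{eq:modified} with $C^1$ initial data are global and converge to $\nabla\hat v$ in every $C^k$.
\end{theorem}

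\begin{proof}
The modification adds $\omega\tr w$ to \eqref{eq:w}. This term is orthogonal to $w$ and affine in $Dw$, so the proof of Lemma \ref{lem:bounds} is unchanged. The vorticity now solves $\partial_t\omega=-\gamma\omega+\Delta\omega$ and decays. The proof of Lemma \ref{lem:vorticity} applies with $\Div\omega$ in place of $\Div_w\omega$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied the forward McKean--Pontryagin equations without the gradient constraint, under Assumption \ref{ass}. In one and two dimensions, and for reversible drifts, they always find the optimal control. In three or more dimensions, the critical value $\gamma_*$ separates two regimes. Above it, the optimal co-state is stable and is the only equilibrium, for every cost. Below it, each of these properties fails for some cost. The additional term \eqref{eq:correction} gives global convergence in both regimes.

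Our results concern the mean-field equation, and we prove nothing about finite ensembles. The costs constructed in Theorem \ref{thm:main} oscillate on several scales, so the theorem does not say that the test problems of \cite{OR} are unstable. For a given cost within our setting, Lemma \ref{lem:linear} is the relevant criterion. For $d_x\ge3$, we leave open the borderline case $\gamma=\gamma_*$, global convergence for $\gamma>\gamma_*>0$, and the stability of the rotational equilibria.

\end{document}
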